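\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{An approximation scheme for escaping saddle points of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate third order local minima can be found efficiently, but finding a fourth order local minimum is NP-hard. We show that this barrier can be crossed at a cost governed by the accuracy rather than the dimension. For every $p\ge4$ and every function on $\R^n$ whose higher derivatives have bounded Frobenius norm, we find an $\eps$-approximate $p$-th order local minimum in time $\poly(n)\,2^{\tilde O(\eps^{-(p-3)})}$. Under the weaker Lipschitz condition of Anandkumar and Ge, the same algorithm reaches fourth order in subexponential time $2^{\tilde O(\sqrt n/\eps)}$. The exponent $p-3$ is optimal for every $p$ under the conjectured hardness of tensor PCA, and it cannot go below $\frac23(p-3)$ under the randomized Exponential Time Hypothesis. The algorithm rounds a sum-of-squares relaxation and uses third order descent steps to absorb the main rounding error.
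\end{abstract}

\section{Introduction}

The quality of a local search method depends on which saddle points can stop it. Cubic regularization \cite{NP} and noisy gradient descent \cite{GHJY} leave saddle points at which the Hessian has a negative eigenvalue. A degenerate saddle point has no such eigenvalue, and only higher derivatives reveal that the function can still be decreased. For instance, the origin passes every test up to order three for $x^2y+y^2$, yet the function equals $-x^4/4$ on the curve $y=-x^2/2$. High order saddle points also occur in natural objectives such as Tucker decomposition \cite{FG}.

Anandkumar and Ge \cite{AG} classified these points by their order. They gave an efficient algorithm for third order local minima and proved that fourth order local minima are NP-hard to find. They also observed that the hardness excludes a fully polynomial approximation scheme. This leaves the actual cost of the higher orders undetermined. Must the running time be exponential in the dimension, or only in the accuracy? How much does each additional order cost?

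We answer these questions with an algorithm for all orders and a conditional lower bound that matches it. When the derivatives have bounded Frobenius norm, the dimension enters only polynomially. Each order beyond the third multiplies the logarithm of the running time by one factor of $1/\eps$.

\subsection{Summary of Results}

We call $x$ an $\eps$-approximate $p$-th order local minimum if no point within distance $r$ improves on $f(x)$ by more than $\eps r^p$. The radius $r$ is at most of order $\eps$, which is the range in which the Taylor polynomial has this accuracy (see Definition~\ref{def:approx}).

\begin{theorem}[Informal]
Let $p\ge4$. If the higher derivatives of $f$ have bounded Frobenius norm, a randomized algorithm finds an $\eps$-approximate $p$-th order local minimum in time
\[
\poly(n)\cdot 2^{\tilde O(\eps^{-(p-3)})}
\]
(see Theorem~\ref{thm:finite}). If it is run indefinitely, its limit points are exact $p$-th order local minima (see Theorem~\ref{thm:limit}).
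\end{theorem}

For $p=4$ the exponent is $\tilde O(L_4/\eps)$, where $L_4$ bounds $\|\nabla^4f\|_F$. The second and third derivatives affect it only through logarithms. The Lipschitz condition of \cite{AG}, with constant $L$, implies $L_4\le\sqrt nL$. So in that setting fourth order is reachable in time $2^{\tilde O(\sqrt nL/\eps)}$ (see Corollary~\ref{cor:sub}).

The algorithm solves a sum-of-squares relaxation of degree about $\tau$ for the Taylor polynomial. It then conditions the solution on two noisy observations and rounds it with a Gaussian. The terms of order four and higher cause an error $O(1/\tau)$. The difficulty is the cubic term, which can be far larger than the accuracy we need. We show that either this term is dominated by the quadratic one, or a third order step makes enough progress to pay for it. This is why the first three orders do not appear in the exponent. Sections~\ref{sec:third} and~\ref{sec:alg} give the details.

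We also show that the exponent is the right one.

\begin{theorem}[Informal]
If tensor PCA at a constant multiple of the statistical threshold requires time $2^{n^{1-o(1)}}$, then $p-3$ cannot be replaced by any smaller number. Under the randomized Exponential Time Hypothesis, it cannot be replaced by any number below $\frac23(p-3)$ (see Theorem~\ref{thm:hard}).
\end{theorem}

\subsection{Related Work}

The hardness of recognizing local minima goes back to Murty and Kabadi \cite{MK}. Ahmadi and Zhang \cite{AZ} showed that local minima of cubic polynomials can be recognized in polynomial time and found by semidefinite programming. Ahmadi, Chaudhry and Zhang \cite{ACZ} gave Newton methods of every order with polynomial work per iteration, with the aim of fast convergence near a nondegenerate minimum. Cartis, Gould and Toint \cite{CGT} introduced the optimality measure that we use and bounded the number of derivative evaluations needed at every order. Their method minimizes Taylor polynomials globally over a ball, and the cost of doing so is not counted. Our concern is the total running time.

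For forms on the sphere, additive error $\eps$ times the Frobenius norm is achievable in time exponential in about $1/\eps^2$. Results of this kind come from low rank approximation \cite{FKKV}, and for separability problems from semidefinite hierarchies and nets \cite{BCY,SW,BKS14}. Our dimension reduction (Lemma~\ref{lem:dim}) belongs to this line of work, and by itself it already yields some approximation scheme. However, the cubic part of the Taylor polynomial has size $r^3$, so these techniques lead to an exponent of $\eps^{-2(p-2)}$ or more. At fourth order this is $\eps^{-4}$, against our $\eps^{-1}$. To our knowledge the exponent $1/\eps$ is new even for testing nonnegativity of a quartic form (see Remark~\ref{rem:quartic}). Multiplicative approximations, whose ratios grow with $n$, are studied in \cite{KN,BGGLT}.

Several of our tools have earlier sources. Rounding by conditioning is developed in \cite{BRS}, and rounding by polynomial reweighting in \cite{BKS14,BKS17}. The last of these papers obtains time $2^{\tilde O(\sqrt n)}$ for the best separable state problem with perfect completeness. Decomposing a measure through a Gaussian observation is the idea of stochastic localization \cite{Eld,EM}. Contracting a cubic form with a random vector and optimizing the resulting quadratic form is due to Khot and Naor \cite{KN}. Comparing the third derivative with the Hessian on suitable subspaces is the idea behind the competitive subspace of \cite{AG}.

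\section{Preliminaries}

We first define approximate local minima and state our assumptions. We then fix notation for tensors and recall three Gaussian inequalities. The order $p\ge4$ is fixed. Constants in $O(\cdot)$ and $\poly(\cdot)$ depend only on $p$, and $\tilde O(\cdot)$ also hides logarithmic factors.

\subsection{Approximate Local Minima}

Following \cite{AG}, $x$ is a \emph{$p$-th order local minimum} if $f(y)\ge f(x)-C\|y-x\|^{p+1}$ for some $C$ and all $y$ near $x$.

\begin{definition}\label{def:approx}
A point $x$ is an \emph{$(\eps,r)$-approximate $p$-th order local minimum} if
\[
f(y)\ge f(x)-\eps r^p\qquad\text{whenever }\|y-x\|\le r.
\]
\end{definition}

Thus $x$ is a $p$-th order local minimum exactly when it is $(Cr,r)$-approximate for some $C$ and all small $r$. In the range of radii that we use, Definition~\ref{def:approx} agrees up to constants with the order $p$ condition of \cite{CGT}.

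\begin{assumption}\label{as:smooth}
The function $f:\R^n\to\R$ is $p$ times differentiable, and for all $x,y$,
\[
\|\nabla^jf(x)\|_F\le L_j\quad(4\le j\le p),\qquad
\|\nabla^pf(x)-\nabla^pf(y)\|_F\le M\|x-y\|,
\]
where $M>0$. The starting point satisfies $f(x_0)-\inf f\le\Delta$. On the level set $\{f\le f(x_0)\}$ we have $\|\nabla^2f\|\le L_2$ and $\|\nabla^3f\|_F\le L_3$.
\end{assumption}

The algorithm knows these bounds and can evaluate $f$ and its first $p$ derivatives. We work in real arithmetic, with eigendecompositions and Gaussian samples available.

\subsection{Matrix and Tensor Notations}

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\ip{\cdot,\cdot}$ and $\|\cdot\|_F$ for the entrywise inner product and its norm. A symmetric matrix splits as $H=H_+-H_-$ into its positive and negative parts. A tensor $T$ is viewed as a multilinear form. For a third order tensor, $T(v)$ is the matrix $T(v,I,I)$. The Frobenius norm of a form is that of its symmetric tensor.

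\begin{definition}[box]
A \emph{box} is a triple $B=(V_1,V_2,V_3)$ of nonzero subspaces, with dimensions $n_i$ and orthogonal projections $\Pi_i$. We call $1,2,3$ its \emph{modes}. Put $T_B=T(\Pi_1,\Pi_2,\Pi_3)$. Let $\Gamma_1$ be the matrix on $V_1$ with $v^\top\Gamma_1v=\|T_B(v,I,I)\|_F^2$, define $\Gamma_2,\Gamma_3$ in the same way, and put $\varphi_i=\|\Gamma_i\|$.
\end{definition}

We have $\tr\Gamma_i=\|T_B\|_F^2$. Shrinking the subspaces cannot increase any $\varphi_i$.

Let $g$ be a standard Gaussian vector. The Poincar\'e inequality says that $\E\|R(g)-\E R(g)\|_F^2\le\E\|\nabla R(g)\|_F^2$. Hypercontractivity says that $(\E R(g)^4)^{1/2}\le3^q\,\E R(g)^2$ for polynomials of degree at most $q$. For symmetric $\ell\times\ell$ matrices $A_i$, the noncommutative Khintchine inequality \cite{Buc} gives
\begin{equation}\label{eq:nck}
\E\tr\Big(\sum_ig_iA_i\Big)^{2q}\le\ell\,\Big(2q\,\Big\|\sum_iA_i^2\Big\|\Big)^q.
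\end{equation}

\section{Overview of the Sum-of-Squares Relaxation}\label{sec:sos}

Here we recall the relaxation of Lasserre and Parrilo \cite{Las,Par}, which Section~\ref{sec:alg} uses as a subroutine.

\begin{definition}
A \emph{pseudo-expectation} of even degree $d$ on the unit sphere of $\R^k$, $k\ge2$, is a linear functional $\pE$ on polynomials in $u\in\R^k$ of degree at most $d$. It satisfies $\pE1=1$, it is nonnegative on squares, and it is zero on polynomials that vanish on the sphere.
\end{definition}

Evaluation at a unit vector is an example. Given a polynomial $P$ of degree at most $d$, semidefinite programming finds a pseudo-expectation with $\pE P\le\min_{\|u\|=1}P(u)+\alpha$. The time is $k^{O(d)}$ times a polynomial in the logarithms of $1/\alpha$ and of the size of the coefficients.

We call a polynomial inequality \emph{certified} if the difference of its two sides agrees on the sphere with a sum of squares. Pseudo-expectations of large enough degree preserve certified inequalities, and they obey the Cauchy--Schwarz inequality. In particular the mean $m=\pE u$ has $\|m\|\le1$, and the covariance $\pE(u-m)(u-m)^\top$ is positive semidefinite with trace at most $1$. The inequality $\|u-m\|^2\le4$ is certified, because on the sphere
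\begin{equation}\label{eq:four}
4-\|u-m\|^2=\|u+m\|^2+2(1-\|m\|^2).
\end{equation}
We also use the fact that nonnegative univariate polynomials and nonnegative binary forms are sums of squares.

\section{A Quantitative Third Order Condition}\label{sec:third}

At a third order local minimum, the third derivative vanishes on the kernel of the Hessian \cite{AG}. In this section we prove a quantitative form of this condition that covers all eigenvalues at once and applies at any point. Proofs are deferred to Appendix~\ref{app:third}.

Throughout the section, $F\in C^4(\R^k)$ satisfies $\|\nabla^4F\|_F\le1$. We fix a point $m$ and write $H=\nabla^2F(m)$ and $T=\nabla^3F(m)$. Our steps are Gaussian, because the error of a Gaussian step depends on the Frobenius norm of its covariance rather than on its length.

\begin{lemma}\label{lem:gauss}
If $z\sim\mathcal N(m,\Sigma)$, then $\|\E\nabla^2F(z)-H\|_F\le\frac12\|\Sigma\|_F$ and
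\[
\E F(z)\le F(m)+\tfrac12\ip{H,\Sigma}+\tfrac18\|\Sigma\|_F^2.
\]
\end{lemma}

A third order step consists of two Gaussian steps. The first changes the Hessian, and the second exploits the change.

\begin{lemma}\label{lem:step}
Let $B$ be a box and let $(a,b,c)$ be an ordering of its modes. Suppose that $H\preceq hI$ on $V_a$ and $H\preceq h'I$ on $V_b+V_c$, where $h\ge h'\ge0$. In polynomial time one can sample a point $z$ such that, for every $G\ge\max\{0,F(m)-\E F(z)\}$,
\[
\|T_B\|_F^2\le80(n_ah+n_bh')+64\sqrt{n_aG}.
\]
\end{lemma}

By applying this step to a small family of boxes, we control the whole third derivative.

\begin{theorem}\label{thm:third}
Let $K\ge4$, $1\le N\le K$ and $\Lambda=\log_2K$. Suppose that $k=O(K^6)$ and $\|H\|\le3K$. There is a polynomial time procedure $\mathrm{LocalSteps}(m)$ that outputs $O(\Lambda^6)$ random points $z_i$, one of which is $m$, with the following properties. Let $G=F(m)-\min_i\E F(z_i)\ge0$ be the best expected gain.
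\begin{enumerate}
\item $\|H_-\|_F^2\le2G$.
\item $T=\sum_BT_B$ for a family of $O(\Lambda^6)$ boxes. Each of these has two modes $b\ne c$ and a number $h\ge0$ such that
\[
h\Pi_b\preceq2H_++\frac IN,\qquad
\max\{\varphi_b,\varphi_c\}\le320\left(h+\sqrt{\frac G{\min\{n_b,n_c\}}}\right).
\]
\end{enumerate}
\end{theorem}

Bounds in two modes are what \eqref{eq:nck} requires when the remaining mode is contracted with a Gaussian vector.

\section{Algorithm for Finding Higher Order Optimal Points}\label{sec:alg}

The main subroutine receives a point $x$ in the level set, a radius $r$ and an accuracy $\delta\ge Mr^{p+1}$. It looks for a point that is within $O(\delta)$ of the best value in the ball of radius $r$ around $x$. The point may lie outside the ball. This does no harm in a descent method, and it is what allows long third order steps.

Put
\begin{equation}\label{eq:NK}
N=1+\sum_{j=4}^p\frac{L_jr^j}\delta,\qquad
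K=4+\sum_{j=2}^p\frac{L_jr^j}\delta,\qquad \Lambda=\log_2K.
\end{equation}
Let $F(u)=(f(x+ru)-f(x))/(N\delta)$, and let $P$ be its Taylor polynomial of degree $p$ at $0$. The target accuracy is now $O(1/N)$. We have $\|\nabla^jF\|_F\le1$ for $4\le j\le p$, and $\|\nabla^2F(0)\|$ and $\|\nabla^3F(0)\|_F$ are at most $K$. Hence $\|\nabla^2F\|\le3K$ on the unit ball. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\|\nabla^jF(u)-\nabla^jP(u)\|_F\le\|u\|^{p+1-j}/N\qquad(0\le j\le3).
\end{equation}

The first step removes the dimension.

\begin{lemma}\label{lem:dim}
In time $\poly(n)$ one can find a nonzero subspace $V$ of dimension $O(K^6)$ such that
\[
\min_{u\in V,\,\|u\|\le1}P(u)\le\min_{\|u\|\le1}F(u)+O(1/N).
\]
\end{lemma}

The proof is in Appendix~\ref{app:dim}. From now on we restrict $F$ and $P$ to $V$ and add one coordinate on which they do not depend. They become functions on $\R^k$ with $k=O(K^6)$, all the bounds above persist, and minimizing over the ball of $V$ is the same as minimizing over the sphere of $\R^k$.

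Next we define conditioning on a noisy observation. If $u$ were a random unit vector and $g$ were $\sqrt\tau u$ plus standard Gaussian noise, Bayes' rule would reweight the law of $u$ by $e^{\sqrt\tau\ip{g,u}}$. We replace this exponential by the square of a polynomial. Set
\[
\tau=N\Lambda^{13},\quad q=\lceil\ln2k\rceil+2,\quad D=\lceil5\tau\rceil+q+4,\quad
w(s)=\frac1Z\Big(\sum_{j=0}^D\frac{(\sqrt\tau s/2)^j}{j!}\Big)^2,
\]
where $Z$ is chosen so that $\E w(s)=1$ for $s\sim\mathcal N(0,1)$.

\begin{definition}[observation]
For a pseudo-expectation $\pE$ of degree $d$, let $\rho(g)=\pE\,w(\ip{g,u})$. An \emph{observation} is a random $g\in\R^k$ with density $\rho$ relative to the standard Gaussian measure. Its \emph{posterior} is $\pE_g[R]=\pE[w(\ip{g,u})R(u)]/\rho(g)$.
\end{definition}

The Gaussian average of $w(\ip{g,u})$ is $1$ for every unit $u$. So $\rho$ is a probability density and $\E\,\pE_g=\pE$. Since $\rho$ is a nonzero polynomial, the posterior is defined for almost every $g$, and it is a pseudo-expectation of degree $d-2D$. The next lemma, proved in Appendix~\ref{app:obs}, bounds the uncertainty that remains after an observation.

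\begin{lemma}\label{lem:obs}
Let $g$ be an observation of a pseudo-expectation of degree at least $2D+4q+4p$. Put $m=\pE_gu$, $\xi=u-m$ and $\bar C=\E\,\pE_g\xi\xi^\top$. Then:
\begin{enumerate}
\item $\tr\bar C\le1$ and $\|\bar C\|_F^2\le2/\tau$.
\item $\E\,\pE_g\ip{v,\xi}^4\le96\|v\|^4/\tau^2$ for every fixed vector $v$.
\item $\|\pE_g\xi^{\otimes j}\|_F\le2^j$ for $j\le p$, and $\|\E\,\pE_g[m^{\otimes i}\otimes\xi^{\otimes j}]\|_F=O(1/\tau)$ for $i\ge0$ and $4\le j\le p$.
\item For every fixed tensor $T$, box $B$ and modes $b\ne c$,
\[
\big|\E\,\pE_gT_B(\xi,\xi,\xi)\big|^2\le O(q/\tau)\,\max\{\varphi_b,\varphi_c\}\,\min\{\ip{\Pi_b,\bar C},\ip{\Pi_c,\bar C}\}.
\]
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:escape} uses two observations. The first provides a center $m_0$ around which the terms of order four and higher are negligible. The third derivative at $m_0$ is then fixed, so part 4 of Lemma~\ref{lem:obs} applies to the second observation.

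\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE Point $x$, radius $r$, accuracy $\delta\ge Mr^{p+1}$.
\STATE Form $F$ and $P$ on $\R^k$ as above.
\STATE Find $\pE$ of degree $4D+4q+4p$ with $\pE P\le\min_{\|u\|=1}P(u)+1/N$.
\FOR{$O(81^D(1+\Delta/\delta)^2)$ trials}
\STATE Draw independent standard Gaussians $g_0,g_1,g_2\in\R^k$.
\STATE Let $\pE_0=\pE_{g_0}$ and $\pE_1=(\pE_0)_{g_1}$, with means $m_0$ and $m_1$.
\STATE Let $\zeta=m_1-m_0$ and let $C_1$ be the covariance of $\pE_1$.
\STATE Let $z_+=m_0+2\zeta+\sqrt{8/3}\,C_1^{1/2}g_2$ and $z_-=m_0-2\zeta$.
\STATE Record $z_+$, $z_-$ and the points of $\mathrm{LocalSteps}(m_0)$ as candidates.
\ENDFOR
\RETURN the candidate with the smallest value, in the original coordinates.
\end{algorithmic}
\caption{Escape}\label{alg:escape}
\end{algorithm}

We first analyze a trial in which $g_0$ and $g_1$ are observations. A change of measure will then account for drawing them as standard Gaussians.

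\begin{lemma}\label{lem:round}
Let $g_0$ be an observation of $\pE$, and let $g_1$ be an observation of $\pE_0$. Let $X$ be the smallest value of $F$ among the candidates of the trial. Then $\E X\le\pE P+O(1/N)$.
\end{lemma}

\begin{proof}
Let $H$ and $T$ be the second and third derivatives of $F$ at $m_0$, and let
\[
J(v)=F(m_0)+\ip{\nabla F(m_0),v}+\tfrac12v^\top Hv+\tfrac16T(v,v,v).
\]
Write $\eta=u-m_0$, $\xi=u-m_1$ and $\eta_\pm=z_\pm-m_0$.

\emph{Step 1: removing the higher order terms.} We claim that
\begin{equation}\label{eq:cubic}
\pE P=\E\,\pE_0J(\eta)+O(1/N),\qquad \E F(z_\pm)=\E J(\eta_\pm)+O(1/N).
\end{equation}
Expand $P(m_0+v)$ in powers of $v$. The part of degree at least four is a combination, with bounded coefficients, of $O(1)$ terms
\[
\ip{\nabla^{i+j}F(0),\,m_0^{\otimes i}\otimes v^{\otimes j}},\qquad j\ge4,\quad i+j\le p.
\]
The tensors $\nabla^{i+j}F(0)$ are not random and have Frobenius norm at most $1$. So for $v=\eta$ these terms have expectation $O(1/\tau)$, by part 3 of Lemma~\ref{lem:obs}. By \eqref{eq:taylor}, the coefficients of degree at most three differ from those of $J$ by $O(1/N)$ in Frobenius norm. Since $\|\pE_0\eta^{\otimes j}\|_F\le2^j$, the first identity follows.

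The vectors $\eta_\pm$ have moments $\E\|\eta_\pm\|^j=O(1)$ for $j\le p+1$. For a fixed $v$ and $4\le j\le p$,
\begin{align*}
\E\big[|\ip{v,\eta_\pm}|^j\,\big|\,g_0,g_1\big]
&\le O(1)\big(\ip{v,\zeta}^2+v^\top C_1v\big)^{j/2}\\
&=O(1)\big(\pE_1\ip{v,\eta}^2\big)^{j/2}
\le O(\|v\|^{j-4})\,\pE_1\ip{v,\eta}^4.
\end{align*}
By part 2 of Lemma~\ref{lem:obs} for the first observation, $\E|\ip{v,\eta_\pm}|^j=O(\|v\|^j/\tau^2)$. Denote an independent copy of the entire trial by primes. Then
\[
\|\E[m_0^{\otimes i}\otimes\eta_\pm^{\otimes j}]\|_F^2=\E\big[\ip{m_0,m_0'}^i\ip{\eta_\pm,\eta_\pm'}^j\big]=O(1/\tau^2).
\]
Thus the previous argument applies to $v=\eta_\pm$. Finally $\E|F(z_\pm)-P(z_\pm)|=O(1/N)$ by \eqref{eq:taylor}. This proves \eqref{eq:cubic}.

\emph{Step 2: matching moments.} Condition on $g_0$. Then $\eta=\zeta+\xi$, $\E\zeta=0$ and $\pE_1\xi=0$. With conditional expectations, put
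\begin{gather*}
\bar C=\E C_1,\qquad \kappa=\E\,\pE_1T(\xi,\xi,\xi),\\
\alpha=\tfrac12\E\zeta^\top H\zeta,\qquad
\beta=\tfrac16\E T(\zeta,\zeta,\zeta),\qquad
\gamma=\tfrac12\E\ip{T(\zeta),C_1}.
\end{gather*}
Expanding $J$ gives
\begin{align*}
\pE_0J(\eta)&=F(m_0)+\alpha+\beta+\gamma+\tfrac12\ip{H,\bar C}+\tfrac16\kappa,\\
\E J(\eta_+)&=F(m_0)+4\alpha+8\beta+\tfrac{16}3\gamma+\tfrac43\ip{H,\bar C},\\
\E J(\eta_-)&=F(m_0)+4\alpha-8\beta.
\end{align*}
Let $G$ be the gain of $\mathrm{LocalSteps}(m_0)$. The three identities combine to
\begin{equation}\label{eq:mix}
\pE_0J(\eta)=\tfrac3{16}\E J(\eta_+)+\tfrac1{16}\E J(\eta_-)+\tfrac34\big(F(m_0)-G\big)
+\Big[\tfrac34G+\tfrac14\ip{H,\bar C}+\tfrac16\kappa\Big].
\end{equation}

\emph{Step 3: the bracket is at least $-O(1/N)$.} We still condition on $g_0$, and we apply Lemma~\ref{lem:obs} to the second observation. Let $W=G+\ip{H_+,\bar C}+1/N$. Take a box from Theorem~\ref{thm:third}, with its modes $b,c$ and its number $h$. Let $t=\min\{\ip{\Pi_b,\bar C},\ip{\Pi_c,\bar C}\}$. By part 1 of Lemma~\ref{lem:obs},
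\[
ht\le2W,\qquad t\le\sqrt{2\min\{n_b,n_c\}/\tau}.
\]
Hence $t\max\{\varphi_b,\varphi_c\}=O(W+\sqrt{G/\tau})=O(W)$. By part 4, the box contributes $O(\sqrt{\Lambda W/\tau})$ to $\kappa$. Summing over the boxes,
\[
|\kappa|=O\big(\Lambda^6\sqrt{\Lambda W/\tau}\big)=O\big(\sqrt{W/N}\big).
\]
Also $\ip{H_-,\bar C}\le\|H_-\|_F\|\bar C\|_F\le2\sqrt{W/N}$. So the bracket is at least
\[
\frac W4-\frac1{4N}-O\big(\sqrt{W/N}\big)\ge-O(1/N).
\]

Now average \eqref{eq:mix} over $g_0$ and use \eqref{eq:cubic}. Each of $\E F(z_+)$, $\E F(z_-)$ and $\E[F(m_0)-G]$ is at least $\E X$, and their weights sum to one. Therefore $\pE P\ge\E X-O(1/N)$.
\end{proof}

\begin{theorem}\label{thm:escape}
There is a constant $C_p$ such that, under Assumption~\ref{as:smooth}, Algorithm~\ref{alg:escape} returns with probability at least $1/2$ a point $z$ with
\[
f(z)\le\min_{\|y-x\|\le r}f(y)+C_p\delta.
\]
Its running time is $\poly(n,\Delta/\delta)\cdot2^{O(N\log^{14}K)}$, with $N$ and $K$ as in \eqref{eq:NK}.
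\end{theorem}

\begin{proof}
Let $v\le0$ be the minimum of $F$ over the unit ball of $\R^n$. Lemmas~\ref{lem:dim} and~\ref{lem:round} give $\E X\le v+c/N$ for a constant $c$, when $g_0,g_1$ are observations. We always have $X\ge-\Delta/(N\delta)$. By Markov's inequality, the event $X\le v+(c+1)/N$ has probability at least $\pi=1/(\Delta/\delta+c+1)$.

The joint density of the two observations relative to the Gaussian measure is
\[
\pE[w(\ip{g_0,u})w(\ip{g_1,u})].
\]
As $w$ is a square and $\pE$ is nonnegative on squares, this density is a sum of squares of polynomials of degree at most $2D$ in $(g_0,g_1)$. Its Gaussian mean is $1$. By hypercontractivity and the triangle inequality, its $L^2$ norm is at most $9^D$. By Cauchy--Schwarz, the same event has probability at least $\pi^281^{-D}$ when $g_0,g_1$ are standard Gaussians. So the stated number of trials suffices, with $C_p=c+1$.

The relaxation and the posterior moments cost $k^{O(D)}=2^{O(N\Lambda^{14})}$, up to polynomial factors. (The linear coefficient of $P$ has norm $O(K+\Delta/\delta)$, because $F\ge-\Delta/\delta$.)
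\end{proof}

Repeating the subroutine gives the main result.

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{as:smooth}, let $0<r\le\eps/(2C_pM)$. With probability at least $0.9$, one can find an $(\eps,r)$-approximate $p$-th order local minimum $x$ with $f(x)\le f(x_0)$ in time
\[
\poly\Big(n,\frac\Delta{\eps r^p}\Big)\cdot2^{O(N\log^{14}K)},\qquad
N=1+\sum_{j=4}^p\frac{L_j}{\eps r^{p-j}},\quad K=4+\sum_{j=2}^p\frac{L_j}{\eps r^{p-j}}.
\]
In particular, suppose that $L_4,\dots,L_p,M=O(1)$, that $L_2,L_3,\Delta\le\poly(1/\eps)$, and that $r=\Theta(\eps)$. Then the time is $\poly(n)\,2^{\tilde O(\eps^{-(p-3)})}$.
\end{theorem}

\begin{proof}
Take $\delta=\eps r^p/(2C_p)$, so that $\delta\ge Mr^{p+1}$. At the current point $x$, run Algorithm~\ref{alg:escape} independently $O(\log(2+\Delta/\delta))$ times and keep the best output $z$. If $f(z)<f(x)-C_p\delta$, move to $z$. Otherwise return $x$. There are at most $1+\Delta/(C_p\delta)$ rounds, and with probability at least $0.9$ the guarantee of Theorem~\ref{thm:escape} holds in all of them. In the last round it gives $f(x)\le\min_{\|y-x\|\le r}f(y)+2C_p\delta$.
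\end{proof}

\begin{corollary}\label{cor:sub}
Suppose that $\|\nabla^3f(x)-\nabla^3f(y)\|_F\le L\|x-y\|$, as in \cite{AG}. Suppose also that $\nabla^4f$ is $M$-Lipschitz and that $L,L_2,L_3,M,\Delta,1/\eps\le\poly(n)$. Then an $(\eps,r)$-approximate fourth order local minimum can be found in time $2^{\tilde O(1+\sqrt nL/\eps)}$, for any $1/\poly(n)\le r\le\eps/(2C_4M)$.
\end{corollary}

\begin{proof}
Each of the $n$ slices of $\nabla^4f$ has Frobenius norm at most $L$, so we may take $L_4=\sqrt nL$.
\end{proof}

We can also let the radius tend to zero. Let $i(t)\to\infty$, slowly enough that iteration $t$ below takes time $\poly(n,t)$. In iteration $t$, for each $0\le i\le i(t)$, run Algorithm~\ref{alg:escape} $\lceil2\log_2(t+2)\rceil$ times at $x_t$ with $r=2^{-i}$ and $\delta=Mr^{p+1}$. Let $x_{t+1}$ be the best of $x_t$ and the outputs.

\begin{theorem}\label{thm:limit}
Almost surely, every limit point of $(x_t)$ is a $p$-th order local minimum. Limit points exist if the level set is compact.
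\end{theorem}

\begin{proof}
By the Borel--Cantelli lemma, almost surely for every $i$ some run at radius $2^{-i}$ succeeds in all but finitely many iterations. Let $\bar x$ be a limit point. The values decrease, so $f(\bar x)\le f(x_t)$ for all $t$. Given $y$ with $0<\|y-\bar x\|<1$, choose $r=2^{-i}$ with $r/2\le\|y-\bar x\|<r$. Infinitely many $x_t$ lie within distance $r$ of $y$. For a successful such iteration,
\[
f(\bar x)\le f(x_{t+1})\le f(y)+C_pM\,(2\|y-\bar x\|)^{p+1}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:quartic}
Lemma~\ref{lem:round} holds for every pseudo-expectation of the stated degree. Apply it to $F=P=Q/24$, where $Q$ is a quartic form with $\|Q\|_F\le1$, taking $K=N+4$. If $Q$ is nonnegative, then $X\ge0$ and hence $\pE Q\ge-O(1/N)$. Together with Lemma~\ref{lem:dim}, the value of the relaxation therefore distinguishes $Q\ge0$ from $\min_{\|u\|=1}Q(u)\le-\eps$, deterministically and in time $\poly(n)\,2^{\tilde O(1/\eps)}$. This is the problem from which \cite{AG} derive their hardness result.
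\end{remark}

\section{Hardness for Finding Approximate Local Minima}

In this section we bound the exponent from below. We use two hypotheses. The randomized Exponential Time Hypothesis (ETH) says that randomized algorithms for 3SAT with $n$ variables need time $2^{\Omega(n)}$ \cite{IPZ}. The other concerns tensor PCA \cite{RM}.

\begin{hypothesis}\label{hyp:pca}
Let $Z\in\R^{n\times n\times n}$ have independent standard Gaussian entries, and let $v$ be uniform in $\{\pm n^{-1/2}\}^n$. For all constants $\lambda>0$ and $\theta<1$, no randomized algorithm running in time $2^{O(n^\theta)}$ distinguishes $Y=Z$ from $Y=\lambda\sqrt n\,v^{\otimes3}+Z$ with both error probabilities at most $1/4$.
\end{hypothesis}

This is the endpoint of the conjectured tradeoff between signal strength and running time. The tradeoff is attained by known algorithms \cite{WEM} and supported by lower bounds against low degree polynomials \cite{KWB}.

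\begin{theorem}\label{thm:hard}
Consider functions satisfying Assumption~\ref{as:smooth} with $L_4,\dots,L_p,M\le1$ and $n,L_2,L_3,\Delta\le\eps^{-p}$. Suppose that an algorithm runs in time $2^{O(\eps^{-\theta})}$ and, with probability at least $0.9$, outputs an $(\eps,r)$-approximate $p$-th order local minimum for some $r\in(0,\eps]$. Then $\theta\ge p-3$ under Hypothesis~\ref{hyp:pca}, and $\theta\ge\frac23(p-3)$ under ETH.
\end{theorem}

As in \cite{AG}, we reduce from nonnegativity of a quartic form. Their regularizer $\|x\|^6$ has derivatives of large Frobenius norm, so we use a gentler one. What then matters is the gap of the hard form relative to its Frobenius norm. Tensor PCA gives a relative gap of order $1/n$, and independent set gives $n^{-3/2}$. The details are in Appendix~\ref{app:hard}.

\section{Conclusion}

Saddle points of any fixed order can be escaped approximately in time polynomial in the dimension, provided the higher derivatives have bounded Frobenius norm. The logarithm of the running time grows like $\eps^{-(p-3)}$, and this rate is tight if tensor PCA is as hard as conjectured.

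Several questions remain. We have not obtained a matching lower bound from a worst case hypothesis. Can the factor $2/3$ under ETH be removed? Is the exponent $\sqrt n$ in Corollary~\ref{cor:sub} necessary at constant accuracy? Finally, our algorithm is not practical, and it would be valuable to replace its semidefinite program by random restarts and local descent.

\appendix
\section{Omitted Proofs}

\subsection{Omitted Proofs in Section~\ref{sec:third}}\label{app:third}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $z_t\sim\mathcal N(m,t\Sigma)$. The heat equation gives $\frac d{dt}\E\psi(z_t)=\frac12\E\ip{\nabla^2\psi(z_t),\Sigma}$. Applied to the entries of $\nabla^2F$, it yields $\|\E\nabla^2F(z_t)-H\|_F\le\frac t2\|\Sigma\|_F$. Applied to $F$, it then yields $\frac d{dt}\E F(z_t)\le\frac12\ip{H,\Sigma}+\frac t4\|\Sigma\|_F^2$. Integrate over $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
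Let $\nu=\|T_B\|_F$. If $\nu=0$, take $z=m$. Otherwise let $g$ be a standard Gaussian in $V_a$, and let $S=\Pi_bT(g)\Pi_c$. This matrix has rank at most $n_b$, and $\E\|S\|_F^2=\nu^2$. From a singular value decomposition $S=\sum_js_ju_jv_j^\top$ define
\[
\Sigma=\sum_js_j(u_j-v_j)(u_j-v_j)^\top=(SS^\top)^{1/2}+(S^\top S)^{1/2}-S-S^\top.
\]
Then $\Sigma\succeq0$ is supported on $V_b+V_c$, with $\|\Sigma\|_F\le4\|S\|_F$ and $\tr\Sigma\le4\sqrt{n_b}\|S\|_F$. The two square roots are even in $g$, while $T(g)$ is odd. Hence $\E\ip{T(g),\Sigma}=-2\nu^2$.

Given $g$, draw $z\sim\mathcal N(m+\sigma g,\lambda\Sigma)$, where
\[
\sigma=\frac\nu{10\sqrt{n_a}},\qquad\lambda=\frac{\sigma^2\sqrt{n_a}}\nu.
\]
Write $\nabla^2F(m+\sigma g)=H+\sigma T(g)+R(g)$. Lemma~\ref{lem:gauss} gives $\|\E R\|_F\le\sigma^2\sqrt{n_a}/2$. Moreover $\|\nabla R(g)\|_F\le\sigma\|\nabla^3F(m+\sigma g)-T\|_F\le\sigma^2\|g\|$. By the Poincar\'e inequality, $\E\|R\|_F^2\le\frac54\sigma^4n_a$.

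Apply Lemma~\ref{lem:gauss} first to $z$ given $g$, and then to $m+\sigma g$:
\begin{align*}
\E F(z)-F(m)
&\le\tfrac12\sigma^2n_ah+\tfrac18\sigma^4n_a+\tfrac\lambda2\E\ip{H+\sigma T(g)+R,\Sigma}+\tfrac{\lambda^2}8\E\|\Sigma\|_F^2\\
&\le\tfrac12\sigma^2n_ah+2\sigma^2h'\sqrt{n_an_b}-\sigma^3\sqrt{n_a}\,\nu+\big(\tfrac18+\sqrt5+2\big)\sigma^4n_a\\
&\le\sigma^2\big(2(n_ah+n_bh')-\nu^2/20\big).
\end{align*}
If $\nu^2>80(n_ah+n_bh')$, it follows that $G\ge\sigma^2\nu^2/40=\nu^4/(4000n_a)$. In that case $\nu^2\le64\sqrt{n_aG}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
The first two output points are $m$ and a sample from $\mathcal N(m,2H_-)$. By Lemma~\ref{lem:gauss} the second has expected gain at least $\frac12\|H_-\|_F^2$, which proves part 1. The other points are steps from Lemma~\ref{lem:step}, recorded during the construction below. The construction does not depend on $G$.

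Call mode $i$ of a box \emph{$h$-light} if $\varphi_i\le320(h+\sqrt{G/n_i})$. This property is preserved when the subspaces shrink.

\emph{Splitting a box.} Let $B$, $(a,b,c)$ and $h\ge h'>0$ be as in Lemma~\ref{lem:step}. We split $B$ into $O(\Lambda)$ boxes, in each of which mode $a$ is $h$-light or mode $b$ is $h'$-light.

Record the step of Lemma~\ref{lem:step} for the current box, and let $\nu=\|T_B\|_F$. If $n_ah\ge n_bh'$, put $(i,\hat h)=(a,h)$. Otherwise put $(i,\hat h)=(b,h')$, and note that $n_b>n_a$. In both cases Lemma~\ref{lem:step} gives
\[
\nu^2/n_i\le160\hat h+64\sqrt{G/n_i}.
\]
Split $V_i$ into the span of the eigenvectors of $\Gamma_i$ with eigenvalue at most $2\nu^2/n_i$, and its orthogonal complement in $V_i$. In the box formed from the first part, mode $i$ is $\hat h$-light. The second part has dimension at most $n_i/2$, since $\tr\Gamma_i=\nu^2$. If it is nonzero, continue with the box formed from it. Each round halves $n_a$ or $n_b$, so there are $O(\log k)=O(\Lambda)$ rounds.

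\emph{The family of boxes.} Group the eigenvectors of $H$ into $O(\Lambda)$ orthogonal subspaces. The first has \emph{height} $1/N$ and contains those with eigenvalue at most $1/N$. For $j\ge1$, the subspace of height $2^j/N$ contains those with eigenvalue in $(2^{j-1}/N,2^j/N]$. On a group of height $h$ we have $H\preceq hI$. The projection $\Pi$ onto any subspace of that group satisfies $h\Pi\preceq2H_++I/N$.

The triples of nonzero groups form $O(\Lambda^3)$ boxes whose tensors sum to $T$. Fix one, and number its modes so that the heights satisfy $h_1\ge h_2\ge h_3$. Apply the splitting three times, each time to all boxes produced so far:
\begin{center}
\begin{tabular}{ccl}
$(a,b,c)$&$(h,h')$&property obtained\\\hline
$(2,3,1)$&$(h_1,h_1)$&mode 2 or mode 3 is $h_1$-light\\
$(1,2,3)$&$(h_1,h_2)$&mode 1 is $h_1$-light or mode 2 is $h_2$-light\\
$(1,3,2)$&$(h_1,h_2)$&mode 1 is $h_1$-light or mode 3 is $h_2$-light
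\end{tabular}
\end{center}
In total this produces $O(\Lambda^6)$ boxes and recorded steps, and each final box has all three properties. If its mode 1 is $h_1$-light, take $b=1$, $h=h_1$, and let $c$ be the mode given by the first row. Otherwise modes 2 and 3 are both $h_2$-light, and we take $b=2$, $c=3$ and $h=h_2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dim}}\label{app:dim}

\begin{proof}
Let $T_j=\nabla^jF(0)$. The quadratic form $v\mapsto\sum_{j=3}^p\|T_j(v,I,\dots,I)\|_F^2$ has trace at most $pK^2$. Let $U$ be spanned by $\nabla F(0)$ and the eigenvectors of this form with eigenvalue at least $N^{-2}$. Then $\dim U=O(K^4)$. Replacing $u$ by $\Pi_Uu$ one argument at a time shows that
\[
|\ip{T_j,u^{\otimes j}}-\ip{T_j,(\Pi_Uu)^{\otimes j}}|\le j/N\qquad(\|u\|\le1,\ 3\le j\le p).
\]

Round the eigenvalues of $\nabla^2F(0)$ to multiples of $1/N$. The resulting matrix $\hat H$ has $O(K^2)$ eigenspaces $E_i$. Let $U_i$ be the projection of $U$ onto $E_i$. Let $e_i$ be a unit vector of $E_i$ orthogonal to $U_i$, or $e_i=0$ if there is none. Put $V=\bigoplus_i(U_i+\R e_i)$. This subspace is nonzero and has dimension $O(K^6)$.

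Write a vector $u$ of the unit ball as $\sum_i(a_i+b_i)$, where $a_i\in U_i$, $b_i\in E_i$ and $b_i\perp U_i$. Let $u'=\sum_i(a_i+\|b_i\|e_i)\in V$. Both $b_i$ and $e_i$ are orthogonal to $U$, so $\Pi_Uu'=\Pi_Uu$. Also $\|u'\|=\|u\|$ and $u'^\top\hat Hu'=u^\top\hat Hu$. Hence $|P(u')-P(u)|=O(1/N)$, and \eqref{eq:taylor} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:obs}}\label{app:obs}

Put $y=g/\sqrt\tau$. We first show that the error $y-u$ is dominated by Gaussian noise.

\begin{lemma}\label{lem:dom}
If $\Phi$ is a sum of squares of polynomials of degree at most $q$ on $\R^k$, and $g'$ is a standard Gaussian, then $\E\,\pE_g\Phi(y-u)\le2\,\E\Phi(g'/\sqrt\tau)$.
\end{lemma}

\begin{proof}
Let $s\sim\mathcal N(0,1)$. We claim that every univariate $R$ of degree at most $q$ satisfies
\begin{equation}\label{eq:oned}
\E[w(s)R(s-\sqrt\tau)^2]\le2\,\E R(s)^2.
\end{equation}
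Normalize $\E R(s)^2=1$, and let $E_D(s)$ be the truncated series in the definition of $w$. Then
\[
|E_D(s)-e^{\sqrt\tau s/2}|\le2^{-D}e^{\sqrt\tau|s|},\qquad
\E[e^{\sqrt\tau s}R(s-\sqrt\tau)^2]=e^{\tau/2}.
\]
By Cauchy--Schwarz and hypercontractivity, $\E R(s+c)^2=\E[e^{cs-c^2/2}R(s)^2]\le3^qe^{c^2/2}$. Using this with $c=\sqrt\tau$ and $c=-3\sqrt\tau$ gives
\[
\E[e^{2\sqrt\tau|s|}R(s-\sqrt\tau)^2]\le2e^{2\tau}\cdot3^qe^{9\tau/2}.
\]
So the $L^2$ norm of $E_D(s)R(s-\sqrt\tau)$ equals $e^{\tau/4}$ up to a relative error of $2^{-D}\sqrt2\,3^{q/2}e^{3\tau}\le0.1$. The case $R=1$ gives the same estimate for $\sqrt Z$. Since $(1.1/0.9)^2<2$, inequality \eqref{eq:oned} follows.

It suffices to treat $\Phi=R^2$ for a polynomial $R$ on $\R^k$. For unit $u$, the vector $su+g'-\ip{g',u}u$ is a standard Gaussian whose inner product with $u$ is $s$. Expand
\[
R\Big(\frac{tu+g'-\ip{g',u}u}{\sqrt\tau}\Big)=\sum_{i=0}^qt^iR_i(u,g').
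\]
The $R_i$ have degree at most $2q$ in $u$, so the matrix $A_{ij}=\E_{g'}\pE[R_iR_j]$ is positive semidefinite. Polynomial identities that hold on the sphere are preserved by $\pE$. Therefore
\[
\E\,\pE_g\Phi(y-u)=\sum_{i,j}A_{ij}\E[w(s)(s-\sqrt\tau)^{i+j}]
\le2\sum_{i,j}A_{ij}\E s^{i+j}=2\,\E\Phi(g'/\sqrt\tau),
\]
where the inequality is \eqref{eq:oned} applied to the eigenvectors of $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
\emph{Part 1.} The mean minimizes the second moment, so $\pE_g\ip{v,\xi}^2\le\pE_g\ip{v,y-u}^2$. Lemma~\ref{lem:dom} gives $\bar C\preceq(2/\tau)I$. Since $\tr\bar C\le1$, the claim follows.

\emph{Part 2.} We prove slightly more. Let $\mathcal L$ be a linear functional on quartic forms in an auxiliary variable $a\in\R^k$ that is nonnegative on squares. Put $\Phi(v)=\mathcal L[\ip{a,v}^4]$. If $\psi$ is a nonnegative binary quartic form, then $\mathcal L[\psi(\ip{a,v},\ip{a,v'})]$ is a sum of squares in $(v,v')$. We use the forms
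\[
s^4,\qquad 8s^4+8t^4-(s-t)^4,\qquad s^4-t^4-4t^3(s-t).
\]
The first shows that $\Phi$ is a sum of squares. The other two, with $v=y-u$ and $v'=y-m$, give
\[
\pE_g\Phi(\xi)\le8\,\pE_g\Phi(y-u)+8\,\Phi(y-m)\le16\,\pE_g\Phi(y-u).
\]
By Lemma~\ref{lem:dom},
\begin{equation}\label{eq:L}
\E\,\pE_g\Phi(\xi)\le96\,\mathcal L[\|a\|^4]/\tau^2.
\end{equation}
Taking $\mathcal L$ to be evaluation at a vector proves part 2.

\emph{Part 3.} Take $\mathcal L[R]=\E\,\pE_gR(\xi)$ in \eqref{eq:L}. By \eqref{eq:four}, $\mathcal L[\|a\|^4]\le16$. Hence
\[
\|\E\,\pE_g\xi^{\otimes4}\|_F^2\le1536/\tau^2.
\]
Let primes denote an independent observation with its own variable $u'$. The product functional $\pE_g\otimes\pE_{g'}$ is nonnegative on squares, because its moment matrix is a Kronecker product. Put $t=\ip{\xi,\xi'}$. The inequalities $4\pm t\ge0$ are certified by \eqref{eq:four} and
\[
4\pm t=\tfrac12(4-\|\xi\|^2)+\tfrac12(4-\|\xi'\|^2)+\tfrac12\|\xi\pm\xi'\|^2.
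\]
So is $4^\ell\pm t^\ell\ge0$, whose left side is a nonnegative combination of products of $4+t$ and $4-t$. Using the same $g$ in both factors gives $\|\pE_g\xi^{\otimes j}\|_F^2\le4^j$. For $j\ge4$,
\begin{align*}
\|\E\,\pE_g[m^{\otimes i}\otimes\xi^{\otimes j}]\|_F^2
&=\E\big[\ip{m,m'}^i(\pE_g\otimes\pE_{g'})t^j\big]\\
&\le4^{j-4}\,\E(\pE_g\otimes\pE_{g'})t^4
=4^{j-4}\|\E\,\pE_g\xi^{\otimes4}\|_F^2=O(1/\tau^2).
\end{align*}

\emph{Part 4.} Let $\varphi=\max\{\varphi_b,\varphi_c\}$, which we may assume is positive. Let $S(v)$ be the matrix obtained by contracting the remaining mode of $T_B$ with $v$, with rows indexed by mode $b$. Put
\[
A(v)=\begin{pmatrix}0&S(v)\\S(v)^\top&0\end{pmatrix},\qquad
\omega=\begin{pmatrix}0\\\xi\end{pmatrix}.
\]
For the standard basis $(e_i)$, the matrix $\sum_iA(e_i)^2$ is block diagonal with blocks $\Gamma_b$ and $\Gamma_c$, so its norm is $\varphi$. By Cauchy--Schwarz,
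\[
|\E\,\pE_gT_B(\xi,\xi,\xi)|^2\le\ip{\Pi_b,\bar C}\cdot\E\,\pE_g\|A(\xi)\omega\|^2.
\]
Since $b$ and $c$ can be exchanged, it suffices to show that the last factor is $O(q\varphi/\tau)$.

Write $A(\xi)=A_2-A_1$, where $A_1=A(y-u)$ and $A_2=A(y-m)=\pE_gA_1$. The polynomial $\tr A(v)^{2q}=\|A(v)^q\|_F^2$ is a sum of squares. So Lemma~\ref{lem:dom} and \eqref{eq:nck} give
\begin{equation}\label{eq:trace}
\E\,\pE_g\tr A_\ell^{2q}\le4k(2q\varphi/\tau)^q
\end{equation}
for $\ell=1$. To obtain it for $\ell=2$, let $v$ be a unit eigenvector of $A_2$ with eigenvalue $\mu$. The polynomial $t^{2q}-\mu^{2q}-2q\mu^{2q-1}(t-\mu)$ is a sum of squares in $t$. Substituting the symmetric matrix $A_1$ for $t$ gives $\pE_gv^\top A_1^{2q}v\ge\mu^{2q}$. Now sum over an eigenbasis.

Let $\lambda=2eq\varphi/\tau$. The polynomial $\lambda+\lambda^{1-q}t^{2q}-t^2$ is also a sum of squares. With Lagrange's identity and \eqref{eq:four}, this certifies
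\[
\|A_\ell\omega\|^2\le\lambda\|\omega\|^2+\lambda^{1-q}\|A_\ell^q\omega\|^2\le4\lambda+4\lambda^{1-q}\tr A_\ell^{2q}.
\]
By \eqref{eq:trace} and $e^q\ge2k$, we get $\E\,\pE_g\|A_\ell\omega\|^2\le12\lambda$. Hence $\E\,\pE_g\|A(\xi)\omega\|^2\le48\lambda$, as required.

Every certificate in this proof has degree at most $4q+4p$ in each of $u$ and $u'$, so the posteriors have enough degree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We first turn a quartic form into an admissible function.

\begin{lemma}\label{lem:embed}
There is a constant $c>0$ with the following property. Let $Q$ be a quartic form on $\R^n$ with $\|Q\|_F\le1$ and $Q(x)\ge-\|x\|^4/n$. One can construct a function $f$, with derivatives computable in polynomial time, such that:
\begin{enumerate}
\item Assumption~\ref{as:smooth} holds with $x_0=0$, $L_4,\dots,L_p,M\le1$ and $L_2,L_3,\Delta=O(\sqrt n)$.
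\item If $\min_{\|u\|=1}Q(u)\le-\gamma$, $0<r\le\eps\le1$ and $\eps^{p-3}<c\gamma/16$, then every $(\eps,r)$-approximate $p$-th order local minimum $x$ of $f$ satisfies $Q(x)<\gamma\|x\|^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nondecreasing piecewise polynomial $\chi\in C^{p+1}$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
\[
\psi(x)=\|x\|^4\chi(\|x\|^2),\qquad f(x)=c\,\big(Q(x)+2\psi(n^{-1/4}x)\big).
\]
For $\|x\|^2\le2$ and $j\le p+1$, the tensor $\nabla^j\psi(x)$ is a bounded combination of tensor products of copies of $x$ and at most $j/2$ identity matrices. Its Frobenius norm is therefore $O(n^{j/4})$. For $\|x\|^2\ge2$ we have $\psi=\|x\|^4$, so the same bound holds when $j\ge4$. Thus, for a small constant $c$, $\|\nabla^jf\|_F\le1$ for $4\le j\le p+1$.

When $\|x\|^2\ge2\sqrt n$ we have $f(x)\ge c\|x\|^4/n>0$. So the level set lies in the ball $\|x\|^2\le2\sqrt n$, where $f\ge-4c$. The first three derivatives vanish at $0$, which gives $L_3=O(n^{1/4})$ and $L_2=O(\sqrt n)$. This proves part 1.

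For part 2, suppose that $Q(x)\ge\gamma\|x\|^4$. If $\|x\|\le r/2$, let $y=(r/2)u$ for a unit minimizer $u$ of $Q$. Then $f(x)\ge0$ and $f(y)\le-c\gamma(r/2)^4$. If $\|x\|>r/2$, obtain $y$ by moving $x$ a distance $r/2$ toward the origin. Since $\psi$ is nondecreasing along rays,
\[
f(x)-f(y)\ge c\gamma(\|x\|^4-\|y\|^4)\ge c\gamma(r/2)^4.
\]
In both cases $\|y-x\|\le r$ and $f(x)-f(y)>\eps^{p-3}r^4\ge\eps r^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given $Q$ as in Lemma~\ref{lem:embed}, run the algorithm with $\eps^{p-3}=c\gamma/17$ and test whether its output satisfies $Q(x)<\gamma\|x\|^4$. With probability at least $0.9$, this distinguishes
\[
\min_{\|u\|=1}Q(u)\le-\gamma\qquad\text{from}\qquad\min_{\|u\|=1}Q(u)\ge\gamma.
\]
The time is $\poly(n)\,2^{O(\gamma^{-\theta/(p-3)})}$. In both applications below $\gamma=O(1/n)$, so $n,L_2,L_3,\Delta\le\eps^{-p}$ for large $n$.

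\emph{Tensor PCA.} By a standard net argument, there is an absolute constant $b$ such that, with probability $1-o(1)$, $|Z(x,x,x)|\le b\sqrt n\|x\|^3$ for all $x$ and $\|Z\|_F\le2n^{3/2}$. Assume this event. Take $\lambda=10b$, and for $u=(s,x)\in\R^{n+1}$ define
\[
Q_0(u)=\|u\|^4-\frac{s\,Y(x,x,x)}{b\sqrt n}.
\]
Note that $|s|\|x\|^3\le\frac12\|u\|^4$. If $Y=Z$, then $Q_0\ge\frac12$ on the sphere. In the planted case, $Q_0\le1-\frac94$ at $u=(1,v)/\sqrt2$. In both cases $Q_0\ge-5\|u\|^4$ and $\|Q_0\|_F=O(n)$. So for a large constant $C$, the form $Q=Q_0/(Cn)$ satisfies the hypotheses of Lemma~\ref{lem:embed}, with $\gamma=\Theta(1/n)$. If $\theta<p-3$, this contradicts Hypothesis~\ref{hyp:pca}.

\emph{ETH.} Sparsification \cite{IPZ}, the nearly linear size PCP of \cite{Din} and the usual reduction to independent set give the following standard consequence of ETH. There is a constant $\kappa>0$ such that, for every $\theta'<1$, no randomized algorithm running in time $2^{O(n^{\theta'})}$ can do the following: given a graph of bounded degree on $n$ vertices and a number $a=\Theta(n)$, distinguish independence number $\alpha\ge(1+\kappa)a$ from $\alpha\le(1-\kappa)a$.

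For such a graph with edge set $E$, let
\[
Q_0(x)=\sum_ix_i^4+2\sum_{\{i,j\}\in E}x_i^2x_j^2-\frac{\|x\|^4}a.
\]
By the Motzkin--Straus theorem \cite{MS}, its minimum on the sphere is $1/\alpha-1/a$. Also $Q_0\ge-\|x\|^4/a$ and $\|Q_0\|_F=O(\sqrt n)$. So for a large constant $C$, the form $Q=Q_0/(C\sqrt n)$ satisfies the hypotheses of Lemma~\ref{lem:embed}, with $\gamma=\Theta(n^{-3/2})$. If $\theta<\frac23(p-3)$, this contradicts ETH.
\end{proof}

\renewcommand{\refname}{Additional Reference}
\end{document}
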